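\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\title{Size limit of the socio-economic chemical potential\\ in a non-potential urban model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the utilities of logit agents derive from a potential, utility plus an entropic term is a uniform chemical potential. Lemoy, Bertin and Jensen found numerically that it stays uniform in a two-group urban model without a potential. We determine how far this observation extends, for the same utilities, on a line of $Q$ blocks of size $H$ with bounded amenities and nearest-neighbour moves. As $H\to\infty$, the chemical potential computed from time averages becomes uniform for all amenity landscapes if and only if $Q/H\to0$. The obstruction is a ratchet driven by rent fluctuations, whose strength we compute. In almost every landscape of period three, it confines almost all poor agents within a distance of order $H$ of one end of the city. This holds for every large $H$, however long the city is.
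\end{abstract}

Some models of residential choice can be solved by equilibrium statistical physics, because the gain of a moving agent is the variation of a global potential \cite{GBLJ}. For these models, Lemoy, Bertin and Jensen \cite{LBJ} showed that $u-T\ln\rho$ takes the same value in all blocks of a city. Here $u$ and $\rho$ are the utility and the density of a group, and $T$ is the decision noise. They identified this value as a chemical potential.

They also simulated a city in which rich agents set the rent paid by poor agents, but not conversely. No potential exists in this case. Yet the chemical potential was uniform, with no visible correction due to the finite block size $H$. They proposed an explanation based on short-range correlations and on the absence of macroscopic flux.

Later work on non-potential models found oscillating modes and travelling states in the deterministic equations for the densities \cite{Zakine,Seara}, and asked when non-reciprocity survives coarse-graining \cite{Dinelli,LoosJack}. It is also known that chemical potentials of active systems may lack an equation of state \cite{Guioth}. These results do not decide the example of \cite{LBJ}, whose deterministic equations have a single fixed point, with uniform chemical potentials.

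The question addressed here is how large this city can be before uniformity is lost. For a line of $Q$ blocks with bounded amenities and nearest-neighbour moves, we show that the threshold is $Q\asymp H$. We first compute the variation of the chemical potential across one bond, which is of order $1/H$. We then exhibit periodic cities in which these variations add up.

The mechanism is that of a flashing ratchet \cite{Reimann}. Broken symmetries alone do not guarantee a ratchet effect \cite{Metzger}, so its strength has to be computed. Accumulation at a wall has been proved for motors with finitely many internal states \cite{Perthame}, and expansions are available for walks in environments with a spectral gap \cite{Avena}. Here the landscape is flashed by a conserved population, which has no gap uniform in $Q$. Walks in homogeneous conserved environments have been treated by multiscale methods when the averaged drift is nonzero \cite{HS,Hilario}. Our city is inhomogeneous and closed, and its drift vanishes at leading order.

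\section{Model and dynamics}

The city consists of blocks $q=1,\dots,Q$. It contains $N=\lfloor\bar\rho HQ\rfloor$ rich agents (group $1$) and $N_2\ge1$ poor agents (group $2$). Densities $\rho_{qi}$ are numbers of agents divided by $H$. In units where $T=1$, and up to constant incomes, the utilities are
\begin{equation}\label{util}
u_{qi}=h_q-s_i\ln(1+\rho_{q1}),\qquad s_1\ge s_2>0,\qquad |h_q|\le h_* .
\end{equation}
This is the non-potential example of \cite{LBJ}, with $s_i=\sigma_ip_0/T$. There $-h_q$ is a commuting cost; we allow any bounded \emph{landscape} $(h_q)$ of amenities. Each agent moves to each adjacent block at rate $W(\Delta u)=1/(1+e^{-\Delta u})$, where $\Delta u$ is its utility after the move minus its utility before. As in the analytical formulas of \cite{LBJ}, there is no hard bound on occupation numbers.

Let $\av{\cdot}$ denote the stationary (equivalently, time) average. The chemical potentials and the spread for the poor are
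\[
\lambda_{qi}=\av{u_{qi}}-\ln\av{\rho_{qi}},\qquad \Delta=\max_q\lambda_{q2}-\min_q\lambda_{q2}.
\]
Throughout, $H$ is sufficiently large and $\gamma>0$ is a small fixed exponent. The threshold on $H$ and the positive constants $c,C$ depend on $h_*,s_1,s_2,\bar\rho$, and never on $Q$. We put $\eps=H^{-1/2}$ and $\nabla_qv=v_{q+1}-v_q$.

The numbers $n=(n_q)$ of rich agents form a Markov chain, with generator $L$. It is reversible for
\begin{equation}\label{mu}
\mu(n)\propto\prod_q\frac1{g_q(1)\cdots g_q(n_q)},\qquad g_q(k)=ke^{-h_q}(1+k/H)^{s_1},\qquad \sum_qn_q=N .
\end{equation}
The prediction of \cite{LBJ} for their density is the solution $\rho_q$ of
\[
\rho_q(1+\rho_q)^{s_1}=\bar z e^{h_q},\qquad \sum_q\rho_q=N/H .
\]
We write $n_q/H=\rho_q+\eps\zeta_q$, so that $\sum_q\zeta_q=0$.

Poor agents influence nobody, so it suffices to follow the position $X$ of one of them. With $p_q=\mathbb P(X=q)$ in the stationary state, $\av{\rho_{q2}}=N_2p_q/H$. The prediction of \cite{LBJ} is $p_q\propto\pi_q$, where $\pi_q=e^{h_q}(1+\rho_q)^{-s_2}$. We abbreviate $u_{q2}$ to $u_q$ and define
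\[
\varphi_q(n)=e^{-u_q}\,\mathbb P(X=q\mid n),\qquad f_q=\av{\varphi_q},\qquad D_q(n)=(e^{-u_q}+e^{-u_{q+1}})^{-1}.
\]
Given $n$, the probability current of $X$ from $q$ to $q+1$ is $-D_q(n)\nabla_q\varphi$. Stationarity of the average of $k(X)G(n)$ therefore reads
\begin{equation}\label{stat}
\sum_yk(y)\av{e^{u_y}\varphi_y\,LG}=\sum_y\nabla_yk\,\av{D_y(n)\,G\,\nabla_y\varphi}.
\end{equation}
The choice $G=1$ says that no bond carries a mean flux:
\begin{equation}\label{noflux}
\av{D_q(n)\nabla_q\varphi}=0 .
\end{equation}

\section{Chemical potential at finite block size}

The correction is expressed through two random walks on the blocks. Set
\[
D_q=\Big(\frac1{\pi_q}+\frac1{\pi_{q+1}}\Big)^{-1},\quad
d_q=\Big(\frac1{\rho_q}+\frac1{\rho_{q+1}}\Big)^{-1},\quad
\chi_q=\Big(\frac1{\rho_q}+\frac{s_1}{1+\rho_q}\Big)^{-1},\quad
\beta_q=-\frac{s_2}{1+\rho_q}.
\]
The numbers $\rho_q,\pi_q,D_q,d_q,\chi_q,|\beta_q|$ all lie in $[c,C]$. The two generators are
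\[
(Av)_y=\frac{D_y\nabla_yv-D_{y-1}\nabla_{y-1}v}{\pi_y},\qquad
(Bv)_y=\frac{d_y\nabla_yv-d_{y-1}\nabla_{y-1}v}{\chi_y},
\]
with missing bonds omitted. The first moves a poor agent at frozen rents, and the second relaxes fluctuations of the rich. For the bond $(q,q+1)$, let
\[
k_t=e^{tA}\Big(\frac{\delta_{q+1}}{\pi_{q+1}}-\frac{\delta_q}{\pi_q}\Big),\qquad
a_t=D_q\,e^{tB}\Big(\frac{\beta_q\delta_q}{\pi_q}+\frac{\beta_{q+1}\delta_{q+1}}{\pi_{q+1}}\Big),
\]
\begin{equation}\label{kappa}
\kappa_q=-\int_0^\infty J_q(t)\,dt,\qquad J_q(t)=\sum_y\pi_yk_t(y)\,\beta_y\chi_y\,(Ba_t)_y .
\end{equation}
We call nonnegative numbers $\eta_q$ \emph{negligible} if $\sum_q\eta_q\le e^{-cH^{2\gamma}}$. Our main estimate is the following.

\begin{theorem}\label{main}
For every $Q\ge2$ and every landscape bounded by $h_*$, one has $|\kappa_q|\le C$ and
\begin{equation}\label{bond}
\Big|f_{q+1}-\Big(1+\frac{\kappa_q}H\Big)f_q\Big|\le H^{-13/12}f_q+\eta_q,\qquad
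|p_q-\pi_qf_q|\le H^{-1/3}f_q+\eta_q,
\end{equation}
with $\eta$ negligible. If $Q\le\ell H$ for a fixed $\ell$, then, uniformly in $q$ and in the landscape,
\begin{equation}\label{law}
\lambda_{q1}-\lambda_{11}=O(H^{-1/3}),\qquad
\lambda_{q2}-\lambda_{12}=-\frac1H\sum_{y<q}\kappa_y+O(H^{-1/12}).
\end{equation}
\end{theorem}

In particular, both chemical potentials become uniform when $Q/H\to0$. The next two sections prove the theorem.

\section{Fluctuations seen by a poor agent}

A very long city always contains atypical regions, and a poor agent might spend its time in them. We first rule this out.

Let $\nu_z$ be the product measure with marginals proportional to $z^k/(g_q(1)\cdots g_q(k))$, and let $m_q(z)$ be its means. For each marginal, $(k+1)\nu_z(k+1)/\nu_z(k)$ decreases with $k$. Chebyshev's association inequality then gives $E_z[n_q(n_q-1)]\le m_q^2$, that is, $\Var_zn_q\le m_q$. Since $\Var_zn_q=dm_q/d\ln z$, two integrations yield
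\begin{equation}\label{poisson}
\ln E_ze^{s(n_q-m_q)}\le m_q(e^s-1-s),\qquad s\in\mathbb R.
\end{equation}
A shift of the summation index gives $E_zg_q(n_q)=\operatorname{Cov}_z(n_q,g_q(n_q))=z$. When $m_q\asymp H$, Taylor's formula and \eqref{poisson} thus give
\[
z=g_q(m_q)+O(1),\qquad \Var_zg_q(n_q)\le CH,\qquad \Var_zn_q\ge \frac{z^2}{\Var_zg_q(n_q)}\ge cH .
\]
As $m_q$ increases from $0$ to $\infty$, the conditions $m_q\asymp H$ and $z\asymp H$ are equivalent, and under them
\begin{equation}\label{slope}
dm_q/d\ln z\asymp H .
\end{equation}
Choose $z_*$ with $\sum_qm_q(z_*)=N$. Then $m_q(z_*)=g_q^{-1}(z_*)+O(1)$. Comparing the sum with that of $H\rho_q=g_q^{-1}(H\bar z)$ gives $z_*=H\bar z+O(1)$. Hence
\[
\xi_q:=\eps\,(n_q-m_q(z_*))=\zeta_q+O(\eps).
\]
Let $I_x(\ell)$ be the set of blocks within distance $\ell$ of $x$.

\begin{lemma}
There is $c_0>0$ with the following property. Let $\theta\ge H^\gamma$. For each block $x$, let $v^x$ be a vector supported in $I_x(e^\theta)$ with $\theta\|v^x\|_\infty\le\sqrt H\|v^x\|_2$. Then
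\begin{equation}\label{typ}
\sum_x\mathbb P\big(|X-x|\le e^{2c_0\theta^2},\ |v^x\cdot\xi|>\theta\|v^x\|_2\big)\le2e^{-c_0\theta^2}.
\end{equation}
\end{lemma}

The proof applies a one-block argument in the manner of \cite{GPV} at successive scales. Its input is an information balance of the type studied in \cite{HE}.

\begin{proof}
Let $I=I_x(e^{2\theta})$, and define the events
\[
\mathcal E_x=\{|v^x\cdot\xi|>\theta\|v^x\|_2\},\qquad \mathcal U_x=\Big\{\Big|\sum_{y\in I}\xi_y\Big|>2\theta\sqrt{|I|}\Big\}.
\]
Either $|I|\ge e^{2\theta}$, or $I$ is the whole city and $\sum_I\xi_y=0$. In (a) and (b) we condition on $n$ outside $I$, and assume that $\mathcal U_x$ fails. The number $N_I$ of rich agents in $I$ is then fixed, with $N_I\asymp H|I|$ and $\ln N_I\le C\theta$. Call the conditional law $\mu_I$.

(a) \emph{Concentration.} Under $\nu_z$ the sum $S=\sum_In_y$ is log-concave, so we can choose $z$ for which $N_I$ is a mode. Let $M=E_zS$. Since $\Var_z S\le M$, we have $\nu_z(S=N_I)\ge c/\sqrt{1+M}$. Comparison with the tail bound from \eqref{poisson} gives $|M-N_I|\le C\sqrt{N_I\ln N_I}$. In particular $z\asymp H$.

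By \eqref{slope}, the differences $m_y(z)-m_y(z_*)$ have one sign and comparable sizes. Therefore
\[
|E_z\,v^x\cdot\xi|\le C\,\frac{\|v^x\|_1}{\sqrt{|I|}}\Big(\frac{|\sum_I\xi_y|}{\sqrt{|I|}}+\sqrt\theta\Big)\le\frac\theta2\|v^x\|_2 ,
\]
where $\sum_I\xi_y$ has its conditioned value. The last step holds in both cases for $I$, because the support of $v^x$ has at most $\min(3e^\theta,|I|)$ points. Chernoff's bound and \eqref{poisson} now give $\nu_z(\mathcal E_x)\le2e^{-c\theta^2}$; the assumption on $\|v^x\|_\infty$ keeps the exponential tilts bounded. Dividing by $\nu_z(S=N_I)\ge e^{-C\theta}$, we obtain
\begin{equation}\label{conc}
\mu_I(\mathcal E_x)\le e^{-4c_0\theta^2}
\end{equation}
for a suitable $c_0$.

(b) \emph{Relaxation.} Consider the auxiliary chain in which an agent leaves $y$ at total rate $g_y(n_y)$ for a uniformly chosen block of $I$. It is reversible for $\mu_I$. We have $g_y(k+1)-g_y(k)\ge e^{-h_*}$. So two copies differing by the position of one agent can be coupled to keep that property until they merge, which they do at rate at least $e^{-h_*}$. Lipschitz constants thus decay at this rate, and the spectral gap is at least $e^{-h_*}$ (see also \cite{BCDP}).

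Write configurations as $n'+\delta_y$. The weight $w(n')=\mu_I(n'+\delta_y)g_y(n'_y+1)$ does not depend on $y$, and the auxiliary Dirichlet form is
\[
\frac1{2|I|}\sum_{n',y,y'}w(n')\,[G(n'+\delta_y)-G(n'+\delta_{y'})]^2 .
\]
The Dirichlet form $\mathcal D_I$ of the true moves inside $I$ consists of the summands with $y'=y+1$, multiplied by $(e^{-u}+e^{-u'})^{-1}\ge c|I|^{-s_1}$. Here $u,u'$ are the utilities of the mover in the two blocks. Telescoping gives $\Var_{\mu_I}G\le C|I|^{2+s_1}\mathcal D_I(G)$. Splitting $\sqrt F$ into its mean and the remainder, and using \eqref{conc}, we get for all $F\ge0$
\begin{equation}\label{oneblock}
\mu_I(F1_{\mathcal E_x})\le2e^{-4c_0\theta^2}\mu_I(F)+e^{C\theta}\mathcal D_I(\sqrt F).
\end{equation}

(c) \emph{A coarse position.} Let $r=\lceil e^{2c_0\theta^2}\rceil$. Attach to $X$ a marker $Y\in r\mathbb Z$ with $|X-Y|<r$, which is reset to $X$ whenever $X$ reaches $Y\pm r$. Take a stationary law of $(n,X,Y)$ and set $F_y(n)=\mathbb P(Y=y\mid n)$. Each $F_y$ is positive or identically zero, and we discard the latter.

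At least $r$ jumps of $X$ separate two resets, so their stationary rate $j$ is at most $2/r$. The rate $j(y,y',n)$ of resets $y\to y'=y\pm r$ in configuration $n$ is at most $\mu(n)F_y(n)$. Let $\mathcal D(G)=-\av{G\,LG}$. We use in turn $\ln s\le2(\sqrt s-1)$, stationarity of $\av{\ln F_Y(n)}$, and Jensen's inequality:
\begin{equation}\label{info}
2\sum_y\mathcal D(\sqrt{F_y})\le-\sum_y\av{F_yL\ln F_y}
=\sum_{y,y',n}j(y,y',n)\ln\frac{F_{y'}(n)}{F_y(n)}\le j\ln\frac2j\le\frac{2\ln r}r .
\end{equation}

(d) \emph{Recursion.} Apply \eqref{oneblock} to $F_y$, average over $n$ outside $I$, and sum over pairs with $|x-y|\le2r$. Each bond lies in at most $3e^{2\theta}$ of the intervals. By \eqref{info},
\[
\sum_x\mathbb P(|X-x|\le r,\ \mathcal E_x\setminus\mathcal U_x)\le Cre^{-4c_0\theta^2}+e^{C\theta}\frac{\ln r}r\le e^{-c_0\theta^2}.
\]
The remaining sum $\sum_x\mathbb P(|X-x|\le r,\,\mathcal U_x)$ is bounded by the left side of \eqref{typ} at scale $2\theta$. For this, take $v^x=1_I$, or $v^x=0$ if $I$ is the whole city. The recursion stops once every interval is the whole city, and the total is at most $\sum_{k\ge0}e^{-c_04^k\theta^2}$.
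\end{proof}

Let $Z$ be the number of rich agents within distance $2H$ of $X$. Indicator vectors in \eqref{typ} give $\mathbb P(Z>CHe^\theta)\le2e^{-c_0\theta^2}$ for all $\theta\ge H^\gamma$ (an interval covering the city needs no estimate). Hence $\av{Z^k}\le e^{C_kH^\gamma}$ for each $k$.

Now take $\theta=H^\gamma$ and any vectors $v^q$ supported within distance $H$ of $q$. By Cauchy--Schwarz, the event that $|X-q|\le H$ and
\begin{equation}\label{rule}
|v^q\cdot\zeta|\le H^\gamma\|v^q\|_2+C\eps\|v^q\|_1
\end{equation}
fails contributes negligibly to the average of any quantity polynomially bounded in $H$ and $Z$. We may therefore assume \eqref{rule}, for polynomially many such families, inside averages weighted by $\varphi_y$ with $|y-q|\le H$. In particular, we may assume $|\zeta_x|\le2H^\gamma$ for all $|x-q|\le H$.

\section{Derivation of the correction}

\emph{Bounds on the two walks.} Put $\hat t=1+t$. Let $\Lambda$ be $A$ or $B$, and let $\bar v$ be the mean of $v$ for the corresponding weights $\pi$ or $\chi$. The spectral theorem gives
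\[
\|\nabla e^{t\Lambda}\|_{2\to2}\le C\hat t^{-1/2},\qquad \|\Lambda e^{t\Lambda}\|_{2\to2}\le C\hat t^{-1}.
\]
On a line we also have
\[
\|v-\bar v\|_\infty^2\le C\|v\|_2\|\nabla v\|_2,\qquad \|\nabla v\|_\infty^2\le C\|\nabla v\|_2\|\Lambda v\|_2 .
\]
These follow by summing the increments of $(v-\bar v)^2$ from a sign change, and those of the squared flux from an end. Thus $v\mapsto e^{t\Lambda}v-\bar v$ and $\nabla e^{t\Lambda}$ have $\ell^2\to\ell^\infty$ norms at most $C\hat t^{-1/4}$ and $C\hat t^{-3/4}$. Duality and the semigroup property give
\begin{equation}\label{l2}
\|a_t-\bar a_t\|_2\le C\hat t^{-1/4},\quad
\|k_t\|_2+\|\nabla a_t\|_2\le C\hat t^{-3/4},\quad
\|\nabla k_t\|_2+\|Ba_t\|_2\le C\hat t^{-5/4}.
\end{equation}
Hence $|J_q(t)|\le C\hat t^{-2}$ and $|\kappa_q|\le C$.

For both walks, the transition probability over a distance $l\ge1$ is at most $Ce^{-cl^2/(t+l)}$ \cite{Davies}. For $t\le\tau:=H^{4/5}$, Cauchy--Schwarz within distance $H^{2\gamma}\hat t^{1/2}$ then gives
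\begin{equation}\label{l1}
\|k_t\|_1+\|\nabla a_t\|_1\le CH^\gamma\hat t^{-1/2},\qquad \|\nabla k_t\|_1\le CH^\gamma\hat t^{-1}.
\end{equation}
Both semigroups are also bounded on $\ell^1$.

Inside averages, we cut off all evolving vectors at distance $R=H^{2/5+2\gamma}$ from their initial support. For $t\le\tau$ this changes their evolution equations by $O(e^{-cH^{4\gamma}})$, and causes negligible errors only. By \eqref{rule} and \eqref{l2} we may assume, at any given $t\le\tau$, that
\begin{equation}\label{decay}
|a_t\cdot\zeta|\le CH^\gamma\hat t^{-1/4}.
\end{equation}
Indeed, if $Q\ge\hat t^{1/2}$, the constant vector $\bar a_t$ has norm at most $C\hat t^{-1/4}$. Otherwise nothing is cut off, and we can subtract $\bar a_t$ because $\sum\zeta_y=0$. The same argument applies to $e^{tB}\delta_x$.

\medskip
\emph{Expansions.} In the next four formulas, remainders are given up to a factor $H^{C\gamma}$. Taylor's formula gives
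\begin{align}
e^{u_y}&=\pi_y(1+\eps\beta_y\zeta_y)+O(\eps^2),\label{e1}\\
D_y(n)/D_y&=1+\eps D_y\Big(\frac{\beta_y\zeta_y}{\pi_y}+\frac{\beta_{y+1}\zeta_{y+1}}{\pi_{y+1}}\Big)+\eps^2P_y+O(\eps^3).\label{e2}
\end{align}
Here $P_y$ is a quadratic form in $\zeta_y,\zeta_{y+1}$ with bounded coefficients.

The total rates of rich moves $y\to y+1$ and $y+1\to y$, divided by $H$, are smooth functions of $n_y/H$, $n_{y+1}/H$ and $\eps^2$. Both equal $d_y$ at $(\rho_y,\rho_{y+1},0)$. The logarithm of their ratio is $-\eps\nabla_y(\zeta/\chi)$ to first order. For vectors $v,v'$ of bounded $\ell^1$ norm, it follows that
\begin{align}
L(v\cdot\zeta)&=Bv\cdot\zeta+\eps\sum_y(\nabla_yv)P'_y+O(\eps^2\|\nabla v\|_1),\label{e3}\\
L[(v\cdot\zeta)(v'\cdot\zeta)]&=(Bv\cdot\zeta)(v'\cdot\zeta)+(v\cdot\zeta)(Bv'\cdot\zeta)+2\sum_yd_y\nabla_yv\nabla_yv'+O(\eps).\label{e4}
\end{align}
Here $P'_y$ is a constant plus a quadratic form in $\zeta_y,\zeta_{y+1}$, again with bounded coefficients.

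Let $K_t$ be any solution of $\partial_tK=AK$, and let $G_t$ be any differentiable family of functions of $n$. Define
\[
\Psi(t)=\sum_y\pi_yK_t(y)\av{\varphi_yG_t}.
\]
Summation by parts and \eqref{stat} give the exact identity
\begin{equation}\label{psi}
\Psi'(t)=\sum_y\nabla_yK_t\,\av{(D_y(n)-D_y)G_t\nabla_y\varphi}
-\sum_yK_t(y)\av{\varphi_y(e^{u_y}LG_t-\pi_y\partial_tG_t)}.
\end{equation}

For a quantity $V$ attached to the bond $(q,q+1)$, we write $V\prec b$ if $|V|\le H^{C\gamma}bf_q+\eta_q$ with $\eta$ negligible. All constants are uniform in time and in positions relative to $q$. Negligible terms remain so after summation over polynomially many positions and integration up to $\tau$. We proceed in three steps.

\medskip
\emph{Step 1: $f$ varies slowly.} By \eqref{noflux} and \eqref{e2},
\[
D_y|\nabla_yf|\le\av{|D_y(n)-D_y|(\varphi_y+\varphi_{y+1})}\le C\eps H^\gamma(f_y+f_{y+1})+\eta_y .
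\]
Since $\eps R=H^{-1/10+2\gamma}$, iteration gives
\begin{equation}\label{slow}
f_y-f_q\prec H^{-1/10}\qquad(|y-q|\le4R).
\end{equation}
Moreover, $p_q=\av{e^{u_q}\varphi_q}$ and \eqref{e1} give the second inequality in \eqref{bond}.

\medskip
\emph{Step 2: second moments near the agent.} Define
\[
\Gamma(v,v')=\sum_y\chi_y(v_y-\bar v)(v'_y-\bar v'),
\]
with means taken for $\chi$. Let $x,x',y$ be within $2R$ of $q$. In \eqref{psi} choose
\[
K_0=\delta_y/\pi_y,\qquad G_t=(v_t\cdot\zeta)(v'_t\cdot\zeta)-\Gamma(v_t,v'_t),\qquad v_t=e^{tB}\delta_x,\quad v'_t=e^{tB}\delta_{x'}.
\]
Since $\partial_t\Gamma(v_t,v_t')=-2\sum d\,\nabla v_t\nabla v'_t$, Eq.~\eqref{e4} gives $LG_t-\partial_tG_t=O(\eps H^{C\gamma})$. By \eqref{e1}, \eqref{e2} and \eqref{slow}, it follows that $\Psi'(t)\prec\eps$.

At $t=H^{1/5}$, the bounds \eqref{l2} and \eqref{decay} for $v_t,v_t'$ give $\Psi(t)\prec t^{-1/2}=H^{-1/10}$. As $\eps t=H^{-3/10}$, we obtain $\Psi(0)\prec H^{-1/10}$. With \eqref{slow}, this reads
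\begin{equation}\label{second}
\av{\varphi_y\zeta_x\zeta_{x'}}-f_q\,\Gamma(\delta_x,\delta_{x'})\prec H^{-1/10}.
\end{equation}
The leading term does not depend on $y$. For two adjacent blocks in this range, we thus have
\begin{equation}\label{grad}
\av{\zeta_x\zeta_{x'}\nabla_y\varphi}\prec H^{-1/10}.
\end{equation}

\medskip
\emph{Step 3: the drift.} Now choose $K_t=k_t$ and $G_t=a_t\cdot\zeta$. Then $\Psi(0)=\av{(a_0\cdot\zeta)\nabla_q\varphi}$. Inserting \eqref{e2} into \eqref{noflux}, and using \eqref{grad} for $P_q$, gives
\begin{equation}\label{start}
\nabla_qf+\eps\Psi(0)\prec\eps^2H^{-1/10}.
\end{equation}

The first sum in \eqref{psi} is $\prec\eps H^{-1/10}\hat t^{-1}$, by \eqref{e2}, \eqref{grad} and \eqref{l1}. For the second sum, \eqref{e1} and \eqref{e3} give
\[
e^{u_y}LG_t-\pi_y\partial_tG_t=\eps\pi_y\Big[\beta_y\zeta_y(Ba_t\cdot\zeta)+\sum_x(\nabla_xa_t)P'_x\Big]+O(\eps^2H^{C\gamma}\|\nabla a_t\|_1).
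\]
We average this against $\varphi_y$, using \eqref{slow}, \eqref{second} and $\Gamma(\delta_y,Ba_t)=\chi_y(Ba_t)_y$. The result is
\[
\eps\pi_yf_q\,[\beta_y\chi_y(Ba_t)_y+b_t],
\]
with a bounded $b_t$ that does not depend on $y$, and an error $\prec\eps H^{-1/10}\|\nabla a_t\|_1$. The term $b_t$ drops out of the sum over $y$, because $\sum_y\pi_yk_t(y)=0$. By \eqref{l1},
\[
\Psi'(t)+\eps f_qJ_q(t)\prec\eps H^{-1/10}\hat t^{-1}.
\]

At the final time, \eqref{l1} and \eqref{decay} give $\Psi(\tau)\prec\tau^{-3/4}=\eps H^{-1/10}$. Also $\int_\tau^\infty|J_q|\,dt\le C/\tau$. Integration therefore yields $\Psi(0)+\eps\kappa_qf_q\prec\eps H^{-1/10}$. With \eqref{start},
\[
\nabla_qf-\kappa_qf_q/H\prec H^{-11/10}.
\]
For $\gamma$ small enough, this is the first inequality in \eqref{bond}.

\medskip
Finally, let $Q\le\ell H$, and let constants depend on $\ell$. Since $\sum p_q=1$, some $f_q$ is at least $c/Q$. Iterating \eqref{bond} shows that all $f_q$ are at least $c/Q$, with a smaller $c$. The terms $\eta_q$ can then be absorbed:
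\[
\nabla_q\ln f=\kappa_q/H+O(H^{-13/12}),\qquad \ln p_q=\ln(\pi_qf_q)+O(H^{-1/3}).
\]
The condition on $X$ in \eqref{typ} is now void. So $\av{u_{qi}}$ and $\av{\rho_{q1}}$ are within $O(H^{-1/3})$ of their values at density $\rho_q$. This gives \eqref{law} and completes the proof of Theorem~\ref{main}.

\section{A periodic city}

It remains to show that the corrections need not cancel. Let the landscape have period three, with values $(h_1,h_2,h_3)$. Constants may now depend on these values.

Formula \eqref{kappa} also defines a periodic sequence $\kappa_q^\infty$ on $\mathbb Z$, with $\bar z$ fixed by $\rho_1+\rho_2+\rho_3=3\bar\rho$. Let $\bar\kappa$ be its average. The integral in \eqref{kappa} converges uniformly, and on bounded time intervals the semigroups are uniformly approximated by their Taylor polynomials. Thus $\kappa_q$ is uniformly approximated by continuous functions of $\bar z$ and of finitely many neighbouring amenities. In particular, $\kappa_q-\kappa_q^\infty\to0$ as the distance from $q$ to both ends grows.

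\begin{theorem}\label{per}
Fix $s_1\ge s_2>0$ and $\bar\rho>0$. Then $\bar\kappa\ne0$ for Lebesgue-almost every $(h_1,h_2,h_3)\in\mathbb R^3$. For each such landscape the following hold.
\begin{enumerate}
\item[(i)] If $H\to\infty$, $Q/H\to\ell\in(0,\infty)$ and $q/Q\to x$, then $\lambda_{q2}-\lambda_{12}\to-\bar\kappa\ell x$.
\item[(ii)] For all large $H$ and every $Q\ge H$, one has $\Delta\ge\ln(Q/H)-C$. The mean fraction of poor agents at distance at least $l$ from the right end (the left end if $\bar\kappa<0$) is at most
\[
Ce^{-|\bar\kappa|l/(2H)}+e^{-H^\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A landscape with $\bar\kappa>0$.} Take $(h_1,h_2,h_3)=(1,0,-b)$ on $\mathbb Z$, and let $b\to\infty$. Then $\pi_3$, $\chi_3$, and the conductances $D$ and $d$ of the two bonds touching block $3$, are of order $e^{-b}$. The other weights and conductances have positive limits. All jump rates of $A$ and $B$ stay bounded.

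In the weighted $\ell^2$ norms, the spectral theorem gives
\[
\|k_t\|_\pi\le CD_q^{-1/2}\hat t^{-1/2},\qquad \|Ba_t\|_\chi\le C\hat t^{-1}\|a_0\|_\chi .
\]
For each of the three bonds, $\|a_0\|_\chi\le CD_q^{1/2}$. Hence $|J_q(t)|\le C\hat t^{-3/2}$ uniformly in $b$, and we may take the limit under the integral.

For the two bonds touching block $3$,
\[
|J_q(t)|\le C\sum_y\chi_y|a_0(y)|=O(e^{-b}),
\]
so their contributions vanish. For the bond $(1,2)$, both walks become two-state chains. In the limit, $\pi k_t=e^{-t}(\delta_2-\delta_1)$ and
\[
\chi_1(Ba_t)_1=-\chi_2(Ba_t)_2=d_1e^{-\omega t}\nabla_1a_0,\qquad \omega=d_1(\chi_1^{-1}+\chi_2^{-1}).
\]
Therefore
\begin{equation}\label{two}
3\bar\kappa\longrightarrow\frac{D_1d_1}{1+\omega}\,(|\beta_1|+|\beta_2|)\Big(\frac{|\beta_2|}{\pi_2}-\frac{|\beta_1|}{\pi_1}\Big).
\end{equation}
The ratio $|\beta|/\pi=\bar zs_2/[\rho(1+\rho)^{1+s_1-s_2}]$ is strictly decreasing in $\rho$, and $\rho_1>\rho_2$. So the limit is positive.

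\emph{Almost every landscape.} It now suffices to show that $\bar\kappa$ is real-analytic on $\mathbb R^3$. The $\rho_q$ are analytic by the implicit function theorem. Fourier transformation over periods turns $A$ and $B$ into $3\times3$ matrices $\hat A(\alpha)$ and $\hat B(\alpha)$, with $\alpha$ on the circle. They are analytic in $(h,\alpha)$, and self-adjoint and nonpositive for their weights. Set
\[
M(\alpha)=\hat A(\alpha)\otimes1+1\otimes\hat B(-\alpha).
\]
By Parseval's identity, $\kappa_q^\infty$ is the integral over $\alpha$ of a matrix element of $(1\otimes\hat B(-\alpha))M(\alpha)^{-1}$ between analytic vectors. This operator has norm at most $1$, because the two terms of $M$ commute and are nonpositive. The integrand is thus bounded, and it is an analytic function divided by $\det M$.

Comparison of Dirichlet forms with simple random walk shows that one eigenvalue of $-M$ is of order $\alpha^2$, and that the others stay away from zero. So $\det M$ vanishes only at $\alpha=0$, and exactly to second order. By boundedness, the numerator is also divisible by $\alpha^2$, for every $h$. The integrand is therefore jointly analytic, and so is $\bar\kappa$. Its zero set has measure zero.

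\emph{Consequences.} Statement (i) follows from \eqref{law}. For (ii), reflection changes the sign of $\bar\kappa$, so assume $\bar\kappa>0$. For large $Q$ and $q<q'$,
\[
\sum_{q\le y<q'}\kappa_y\ge\tfrac34\bar\kappa(q'-q)-C .
\]
Iterating \eqref{bond} from the right end gives
\[
f_q\le Ce^{-\bar\kappa(Q-q)/(2H)}f_Q+C\sum_{y\ge q}e^{-\bar\kappa(y-q)/(2H)}\eta_y .
\]
By \eqref{bond}, we have $\sum_q f_q\le C$, and $f_Q\le Cf_y+C\sum_q\eta_q$ for each of the last $H$ blocks $y$. Thus $f_Q\le C/H$. Summing over $q\le Q-l$ gives the stated bound on the fraction of poor agents.

In particular, some block has $p_q\ge c/H$, and there $\av{u_q}\le h_*$. On the other hand, at least $Q/2$ blocks have $\av{\rho_{q1}}\le2\bar\rho$, and hence $\av{u_q}\ge-C$ by Jensen's inequality. One of them has $p_q\le2/Q$. Comparing these two blocks gives $\Delta\ge\ln(Q/H)-C$.
\end{proof}

\section{Discussion}

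The two theorems determine the range of validity of the uniform chemical potential in this model. Fix any $h_*>0$, and let $H\to\infty$ with $Q=Q(H)$. Then
\[
\sup_{|h_q|\le h_*}\Delta\longrightarrow0\qquad\text{if and only if}\qquad Q/H\longrightarrow0 .
\]
Sufficiency is \eqref{law}. For necessity, take a landscape from Theorem~\ref{per} bounded by $h_*$, and a subsequence along which $Q/H$ has a positive, possibly infinite, limit. This holds at every positive temperature and for arbitrarily weak rents.

The failure cannot be repaired by changing the entropic term. Take $N_2\asymp HQ$ in Theorem~\ref{per}(i). Two distant blocks with the same amenity then have asymptotically the same density of rich agents and the same rent, but different densities of poor agents. So no fixed continuous function of $(h_q,\av{\rho_{q1}},\av{\rho_{q2}})$ that is strictly monotone in its last argument can be uniform. The absence of macroscopic flux is not sufficient either, since by \eqref{noflux} the mean flux vanishes on every bond.

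The results agree with the simulations of \cite{LBJ}, which used $Q=51$, $H=200$ and a linear commuting cost, although we have not tracked constants at those values. In a flat landscape on $\mathbb Z$, $k_t$ is odd and $a_t$ is even about the bond, so $\kappa_q=0$. By the local approximation of $\kappa_q$ and \eqref{law}, uniformity therefore extends to $Q=O(H)$ whenever $\sum_q|\nabla_qh|=o(Q)$. This includes the monocentric city with bounded total commuting cost.

For independent random amenities, \eqref{law} suggests that the chemical potential performs a random walk and that uniformity is lost at $Q\asymp H^2$. Our error term is too large to prove this. Long-range moves, and models in which the poor also affect the rent, are not covered here.

\end{document}
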